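\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{dsfont,enumerate,natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\cK}{\mathcal K}
\newcommand{\p}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\be}{\mathbf e}
\newcommand{\bE}{\mathbf E}
\newcommand{\id}{\mathds 1}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\eBH}{\mathrm{eBH}}
\newcommand{\deBH}{\mathrm{deBH}}
\newcommand{\keBH}{\mathrm{keBH}}
\newcommand{\KP}{\mathrm{KP}}
\newcommand{\SI}{\mathrm{SI}}
\newcommand{\MR}{\mathrm{MR}}
\newcommand{\Bin}{\mathrm{Bin}}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
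\newenvironment{proofidea}{\par\smallskip\noindent\textit{Proof sketch.}\ }{\par\smallskip}

\title{Nearly Uniformly Most Powerful False Discovery Rate Control with Independent E-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The admissible procedures for false discovery rate (FDR) control with arbitrarily dependent e-values form a large class of incomparable rules. We show that for independent e-values there is, to first order, a single best symmetric monotone procedure. In it, the role of the number of hypotheses is played by the total deficit $\Delta=\sum_i(1-e_i)_+$. A closed-form step-up rule based on $\Delta$ controls the FDR in finite samples. It dominates the e-Benjamini--Hochberg (eBH) procedure, and it can make many discoveries where no procedure valid under arbitrary dependence makes any. A knapsack refinement of this rule certifies every set $R$ with $\min\{\alpha|R|,\Delta\}\ge m$ that any symmetric increasing procedure of level $\alpha$ certifies, and its own FDR is at most $\alpha(1+O(\sqrt{\log m/m}))$. This rate is optimal. We also give a tuning-free point procedure of level $\alpha$ that dominates eBH and, above a polylogarithmic scale, rejects at least as many hypotheses as every monotone rank procedure of level $(1-\epsilon)\alpha$. It follows that independence is worth very little when almost all e-values are close to zero.\bigskip

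\noindent\textbf{Keywords:} Multiple testing, eBH procedure, independence, uniform improvement, adaptive procedures
\end{abstract}

\section{Introduction}

For p-values, the effect of dependence on false discovery rate (FDR) control is classical. The procedure of \citet{BH95} is valid under independence, and its correction for arbitrary dependence among $K$ p-values divides the level by about $\log K$ \citep{BY01}. For e-values \citep{VW21}, the theory started from the other end. The e-Benjamini--Hochberg (eBH) procedure of \citet{WR22} needs no assumption on dependence, and neither do its uniform improvements by closure \citep{XSF25} and by anchoring \citep{R26}.

\citet{SW26} determined the limits of such improvements. They proved that weighted-mean closed eBH procedures form a complete class under arbitrary dependence, and that many of them are admissible. They also showed that the symmetric simultaneous procedures of level $\alpha$ have a largest element only if $\alpha<1/K$. They left open the case of independent e-values, which arises whenever the hypotheses are tested in separately designed experiments.

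Much less is known in that case. One can apply an adaptive p-value procedure \citep{STS04,GBS09} to the reciprocals of the e-values, but this keeps only Markov's inequality from the definition of an e-value. Boosting \citep{WR22,LR24} requires further knowledge of the null distributions. \citet{VW24} used independence to bound the number of true discoveries, and \citet{MRS26} used it to test the global null. To our knowledge, no earlier work identifies how much power independence can add to FDR control with e-values, or a procedure that obtains this power.

This paper answers both questions for symmetric monotone procedures. The answer is expressed through the \emph{excesses} $(e_i-1)_+$ and the \emph{total deficit} $\Delta=\sum_i(1-e_i)_+$. A null e-value has mean at most one, so its expected excess is at most its expected deficit. Under independence this balance holds approximately within a single data set. The false discoveries in a set $R$ can therefore hardly outnumber the members of $R$ whose excesses can be paid from the budget $1+\Delta$. Call the latter number $J$; it is the value of a fractional knapsack problem. We prove that, up to lower-order terms,
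\begin{enumerate}[(a)]
\item rejecting any set with $J\le\alpha|R|$ controls the FDR at level $\alpha$;
\item no symmetric monotone procedure of level $\alpha$ can reject more.
\end{enumerate}
Statement (b) compares procedures input by input. It involves no model for the alternatives.

\subsection{Contributions}

Section~\ref{sec:setting} fixes the framework. The results fall into four groups.

\begin{enumerate}
\item \textbf{A uniform improvement of eBH.} The critical values $K/(\alpha r)$ of eBH can be replaced by $1+(1+\Delta)/(\alpha r)$, and by a slightly smaller number for $r=1$, as soon as the null e-values are independent (Theorem~\ref{thm:debh}). For $\alpha\le1/2$ the resulting \emph{deficit eBH procedure} dominates eBH. It also dominates Storey's procedure on the reciprocals, for all values of its tuning parameter at once (Proposition~\ref{prop:dom}).

\item \textbf{Simultaneous procedures.}
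\begin{enumerate}
\item The knapsack rule has an explicit finite-sample FDR bound (Theorem~\ref{thm:kp}).
\item At a constant multiple of $\alpha$, it strongly dominates every symmetric increasing procedure of level $\alpha$. For sets with $\min\{\alpha|R|,\Delta\}\ge m$, the multiple is $1+O(\sqrt{\log m/m})$ uniformly in $K$ and $\alpha$, and no procedure achieves a better rate (Theorem~\ref{thm:main}).
\end{enumerate}

\item \textbf{Point procedures.} One tuning-free procedure has level $\alpha$, dominates eBH, and is nearly uniformly most powerful among monotone procedures that reject the largest e-values (Theorem~\ref{thm:point}).

\item \textbf{The value of independence.} Up to factors $1-\alpha$ and lower-order terms, deficit eBH is already optimal, and independence is worth at most a factor $K/(1+\Delta)$ in the level of eBH (Section~\ref{sec:value}).
\end{enumerate}

Short proofs are given in the text. The longer ones are sketched there and written out in Appendix~\ref{app}.

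\section{E-testing procedures under independence}\label{sec:setting}

We use the terminology of \citet{SW26}. Let $K\ge2$ and $\cK=\{1,\dots,K\}$. A \emph{simultaneous procedure} $\mathcal D$ measurably assigns to each $\be\in[0,\infty]^K$ a collection of subsets of $\cK$, which it is said to \emph{certify}. A \emph{point procedure} $\mathfrak D$ assigns a single set. We say that $\mathcal G$ \emph{strongly dominates} $\mathcal D$ if $\mathcal D(\be)\subseteq\mathcal G(\be)$ for all $\be$. A point procedure \emph{dominates} another if it always rejects a superset. For a random input $\bE$ with set $N$ of true nulls, the FDR of $\mathcal D$ is
$$
\E\Big[\max_{R\in\mathcal D(\bE)}\FDP_N(R)\Big],\qquad \FDP_N(R)=\frac{|N\cap R|}{|R|\vee1},
$$
and that of $\mathfrak D$ is $\E[\FDP_N(\mathfrak D(\bE))]$. Throughout, $\max\varnothing=0$.

\begin{definition}
An \emph{independent model} is a pair $(N,\bE)$ in which $E_1,\dots,E_K$ are independent $[0,\infty]$-valued random variables and $\E[E_i]\le1$ for $i\in N$. A procedure has \emph{level $\alpha$} if its FDR is at most $\alpha$ in every independent model.
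\end{definition}

Let $e_{(1)}\ge\dots\ge e_{(K)}$ be the order statistics of $\be$. A \emph{top set} of $\be$ is a set $R$ with $e_i\ge e_l$ for all $i\in R$ and $l\notin R$. Let $T_r(\be)$ be the top set of size $r$, with ties broken by index. The procedure $\eBH_\alpha$ rejects $T_k(\be)$ for
$$
k=k^{\eBH}(\be)=\max\{r\in\cK:e_{(r)}\ge K/(\alpha r)\}.
$$

\begin{definition}
Let $\alpha\in(0,1)$.
\begin{enumerate}[(i)]
\item $\SI_\alpha$ is the class of simultaneous procedures $\mathcal D$ of level $\alpha$ that are symmetric and increasing. That is, $\mathcal D(e_{\pi(1)},\dots,e_{\pi(K)})=\pi^{-1}(\mathcal D(\be))$ for every permutation $\pi$, and $\mathcal D(\be)\subseteq\mathcal D(\be')$ whenever $\be\le\be'$.
\item $\MR_\alpha$ is the class of \emph{monotone rank procedures} of level $\alpha$. These are the point procedures $\mathfrak D$ of level $\alpha$ for which $\mathfrak D(\be)$ is a top set of $\be$ and $|\mathfrak D(\be)|$ is a symmetric increasing function of $\be$.
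\end{enumerate}
\end{definition}

Every symmetric weighted-mean closed eBH procedure of level $\alpha$ belongs to $\SI_\alpha$. The usual step-up, step-down and adaptive procedures are monotone rank procedures.

For an input $\be$, write
$$
x_i=(e_i-1)_+,\qquad d_i=(1-e_i)_+,\qquad \Delta=\Delta(\be)=\sum_{i\in\cK}d_i .
$$
We use the same symbols for a random input.

\begin{definition}
For $R\subseteq\cK$ and $b>0$, with $0\cdot\infty=0$, let
$$
J(\be,R;b)=\max\Big\{\sum_{i\in R}w_i:\ w\in[0,1]^R,\ \sum_{i\in R}w_ix_i\le b\Big\}.
$$
Put $J(\be,R)=J(\be,R;1+\Delta)$ and $J_r(\be)=J(\be,T_r(\be))$.
\end{definition}

The maximum is attained by taking the members of $R$ in increasing order of their e-values until the budget $b$ is spent. The value is increasing in $R$ and $b$, and scaling the weights shows that
\begin{equation}\label{eq:scale}
J(\be,R;\theta b)\le\theta J(\be,R;b)\qquad\text{for }\theta\ge1 .
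\end{equation}

\section{Procedures based on the deficit}\label{sec:procedures}

The two validity results of this section need less than independence. We only assume that the null e-values are \emph{co-valid} in the sense of \citet{MRS26}:
$$
\E\big[E_i\mid (E_l)_{l\in N\setminus\{i\}}\big]\le1\qquad\text{for all }i\in N .
$$
The non-null e-values may depend on the null ones in any way. For $i\in N$ and every bounded function $h\ge0$ of $(E_l)_{l\in N\setminus\{i\}}$, co-validity gives
\begin{equation}\label{eq:swap}
\E[hx_i]\le\E[hd_i].
\end{equation}
Put $\Delta_N=\sum_{i\in N}d_i$ and $\Delta_{-i}=\Delta_N-d_i$. Since $1+\Delta_{-i}\ge1\vee\Delta_N$,
\begin{equation}\label{eq:sum}
\sum_{i\in N}\frac{d_i}{1+\Delta_{-i}}\le1\wedge\Delta_N .
\end{equation}
Leave-one-out arguments with an added one in the denominator are familiar from adaptive p-value procedures \citep{BKY06,BR09}.

\subsection{The deficit eBH procedure}

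\begin{definition}
For $\alpha\in(0,1)$, let
$$
c_1=\frac{1+\Delta}{\alpha},\qquad c_r=1+\frac{1+\Delta}{\alpha r}\quad(r\ge2).
$$
The \emph{deficit eBH procedure} $\deBH_\alpha$ rejects $T_k(\be)$, where $k=\max\{r\in\cK:e_{(r)}\ge c_r\}$.
\end{definition}

For e-values in $\{0,2\}$, the ratio $(1+\Delta)/r$, with $r$ the number of twos, has the form of the knockoff+ estimate of \citet{BC15} at a fixed threshold.

\begin{theorem}\label{thm:debh}
Suppose that the null e-values are co-valid. The simultaneous procedure that certifies $\varnothing$ and every nonempty $R$ with $\min_{i\in R}e_i\ge c_{|R|}$ has FDR at most $\alpha$. In particular, so does $\deBH_\alpha$.
\end{theorem}

\begin{proof}
For $i\in N$, let $n_i$ be the number of $l\in N\setminus\{i\}$ with $E_l\ge(1+\Delta_{-i})/\alpha$. Define
$$
h_i=\frac1{(1+\Delta_{-i})(1+n_i)},\qquad M=1+\sum_{i\in N}h_i(x_i-d_i).
$$
By \eqref{eq:swap}, $\E[M]\le1$. It suffices to show that $\FDP_N(R)\le\alpha M$ for every certified $R$. Let $B=\{l\in N:E_l\ge(1+\Delta_N)/\alpha\}$, and note that $\Delta_{-i}=\Delta_N\le\Delta$ whenever $x_i>0$.

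\textbf{Case 1}: $B=\varnothing$. Then $h_i=1/(1+\Delta_N)$ whenever $x_i>0$. By \eqref{eq:sum},
$$
M\ge\frac{1}{1+\Delta}\sum_{i\in N}x_i\ge0 .
$$
No null singleton is certified. If $R$ is certified and $|R|\ge2$, each $i\in N\cap R$ contributes at least $1/(\alpha|R|)$ to this lower bound.

\textbf{Case 2}: $B\ne\varnothing$. We have $1+n_i=|B|$ for $i\in B$, so $\sum_{i\in B}h_ix_i\ge1/\alpha-1/(1+\Delta_N)$. Also $n_i\ge1$ whenever $d_i>0$. By \eqref{eq:sum},
\[
M\ge\frac1\alpha+\frac{\Delta_N}{1+\Delta_N}-\frac{1\wedge\Delta_N}{2}\ge\frac1\alpha .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:dom}
For $\alpha\le1/2$, $\deBH_\alpha$ dominates $\eBH_\alpha$. For every $\alpha\in(0,1)$, it dominates the following procedures applied at level $\alpha$ to $p_i=1\wedge(1/e_i)$: the adaptive procedure of \citet{STS04} with any parameter $\lambda\in(0,1)$, and the step-down procedure of \citet{GBS09}.
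\end{proposition}

\begin{proof}
Suppose that the competitor rejects $k\ge1$ hypotheses. In all three cases the rejected e-values exceed one, so $\Delta\le K-k$. We show that $e_{(k)}\ge c_k$.

For eBH, we have $c_1\le K/\alpha$, and $c_k\le(K+1-(1-\alpha)k)/(\alpha k)\le K/(\alpha k)$ for $k\ge2$.

The procedure of \citet{STS04} requires $e_{(k)}\ge1/\lambda$ and $(1-\lambda)e_{(k)}\ge(1+|\{i:p_i>\lambda\}|)/(\alpha k)$. Hence $e_{(k)}-1\ge(1-\lambda)e_{(k)}\ge(1+\Delta)/(\alpha k)$.

The procedure of \citet{GBS09} requires $e_{(k)}\ge1+(K+1-k)/(\alpha k)$, and this is at least $c_k$.
\end{proof}

\subsection{Knapsack procedures}

Deficit eBH charges every member of $R$ the smallest excess in $R$. The next procedure charges each member its own excess.

\begin{definition}
For $\beta>0$ and $m\ge0$, the \emph{knapsack procedure} is
$$
\KP_{\beta,m}(\be)=\{\varnothing\}\cup\Big\{R\subseteq\cK:\ m\vee J\big(\be,R;(1+\Delta)\vee m\big)\le\beta|R|\Big\}.
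$$
\end{definition}

It is symmetric and increasing, and membership is checked by sorting. If $\beta|R|\ge m$ and $\Delta\ge m$, the condition reduces to $J(\be,R)\le\beta|R|$.

\begin{theorem}\label{thm:kp}
If the null e-values are co-valid, the FDR of $\KP_{\beta,m}$ is at most
$$
\beta\big(1+\min\{1,\,1.15/\sqrt m\}\big).
$$
\end{theorem}

\begin{proof}
For $i\in N$, put $b=(1+\Delta_N)\vee m$, $b_{-i}=(1+\Delta_{-i})\vee m$ and $\phi_i=x_i/b=x_i/b_{-i}$. By \eqref{eq:swap} and \eqref{eq:sum}, $\E[\sum_{i\in N}\phi_i]\le1$. For $v>0$, let
$$
W(v)=\sum_{i\in N}\phi_i\id_{\{\phi_i<1/v\}} .
$$
This is decreasing in $v$, and $\int_0^uW(v)\,\mathrm dv=\sum_{i\in N}(u\phi_i\wedge1)$.

Step 1: We bound the FDP. Let $R\ne\varnothing$ be certified and put $s=\beta|R|\ge m$. By linear programming duality,
$$
\min_{u\ge0}\Big\{u+\sum_{i\in N\cap R}(1-u\phi_i)_+\Big\}=J(\bE,N\cap R;b)\le s .
$$
A minimizer satisfies $u\le s$. Since $1=(1-u\phi_i)_++(u\phi_i\wedge1)$, we get $|N\cap R|\le s+\int_0^u(W(v)-1)\,\mathrm dv$. Therefore
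\begin{equation}\label{eq:fdp}
\frac{\FDP_N(R)}{\beta}\le1+\frac1s\int_0^s(W(v)-1)_+\,\mathrm dv .
\end{equation}
The right-hand side is at most $1+\sum_{i\in N}\phi_i$, which proves the bound $2\beta$. From now on let $m>0$. The integrand is decreasing, so \eqref{eq:fdp} remains true with $m$ in place of $s$.

Step 2: We bound the mean of the integrand. Fix $v$, and write $W=W(v)$, $\sigma^2=1/v+1/m$ and $g=(W-1+2\sigma)_+$. Let $W_i$ and $g_i$ be the values of $W$ and $g$ after $E_i$ is replaced by $1$. They are bounded functions of the other null e-values.

If $x_i>0$, then $W\le W_i+1/v$, and so $g\le g_i+1/v$. If $d_i>0$, then $b_{-i}\le b\le(1+1/m)b_{-i}$. Hence $W_i\le(1+1/m)W$ and $g_i\le g+W/m$. Using $\E[W]\le1$, \eqref{eq:swap} and \eqref{eq:sum},
$$
\E[gW]\le\sum_{i\in N}\E\Big[\frac{g_ix_i}{b_{-i}}\Big]+\frac1v\le\sum_{i\in N}\E\Big[\frac{g_id_i}{b_{-i}}\Big]+\frac1v\le\E[g]+\sigma^2 .
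$$
Thus $\E[(W-1)g]\le\sigma^2$. Every real $z$ satisfies $z_+\le\sigma/4+z(z+2\sigma)_+/(4\sigma)$, since the right-hand side equals $(z+\sigma)^2/(4\sigma)$ for $z\ge-2\sigma$. It follows that $\E[(W-1)_+]\le\sigma/2$. Finally,
\[
\frac1m\int_0^m\frac12\sqrt{\frac1v+\frac1m}\,\mathrm dv=\frac{\sqrt2+\log(1+\sqrt2)}{2\sqrt m}<\frac{1.15}{\sqrt m}.\qedhere
\]
\end{proof}

\section{Nearly largest procedures}\label{sec:largest}

We now show that no symmetric monotone procedure can go appreciably beyond the knapsack condition.

\subsection{A resampling lemma}

Under arbitrary dependence, one refutes a procedure by putting probability on an input where it rejects too much, as in the admissibility proofs of \citet{SW26}. An independent model may give that input only exponentially small probability. We construct instead an independent model which, with high probability, lies above a permutation of the input.

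\begin{lemma}\label{lem:resample}
Let $\eta\in(0,1/10]$ and $m\ge\eta^{-2}$. Let $\be\in[0,\infty]^K$, $R\subseteq\cK$ and an integer $j$ satisfy
$$
\Delta(\be)\ge m,\qquad m\le j\le(1-4\eta)J(\be,R).
$$
There is an independent model $(N,\bE)$ in which the following hold together with probability at least $1-6\exp(-\eta^2m/6)$.
\begin{enumerate}[(i)]
\item Some permutation $\pi$ satisfies $E_{\pi(i)}\ge e_i$ for all $i$ and $|N\cap\pi(R)|\ge(1-2\eta)j$.
\item If $R$ is a top set of $\be$, every top set of $\bE$ of size at least $|R|$ contains at least $(1-2\eta)j$ nulls.
\item $\Delta(\bE)\ge(1-5\eta)\Delta(\be)$, and $J_r(\bE)\ge(1-6\eta)J_r(\be)-6\eta j$ for all $r\in\cK$.
\end{enumerate}
\end{lemma}

\begin{proofidea}
Pool the $j$ smallest e-values in $R$ with all e-values that are at most one. The pool has mean less than one. Declare about $\eta j$ of its coordinates non-null and set them to $\infty$. Redraw the others independently from the empirical distribution of the pool, after moving a small part of its lower tail up to $1$. These two changes outweigh the fluctuations of the empirical distribution function, so every order statistic increases.
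\end{proofidea}

\subsection{Simultaneous procedures}

For $m\ge2$, write $\rho(m)=\sqrt{\log m/m}$. Note that $\rho(m)\le1$, and that $\rho(m')\le2\rho(m)$ whenever $m'\ge m$.

\begin{proposition}\label{prop:bound}
There is an absolute constant $C_0$ such that, for all $\alpha\in(0,1)$, $\mathcal D\in\SI_\alpha$, $\be\in[0,\infty]^K$ and $R\in\mathcal D(\be)$,
$$
J(\be,R)\le\Big(1+C_0\,\rho\big(2+\min\{\alpha|R|,\Delta(\be)\}\big)\Big)\,\alpha|R| .
$$
\end{proposition}

\begin{proofidea}
On the event in Lemma~\ref{lem:resample}(i), symmetry and monotonicity force $\mathcal D$ to certify $\pi(R)$. That set has nearly $J(\be,R)$ false discoveries. When $J(\be,R)$ or $\Delta(\be)$ is bounded, two simpler models give the bound up to a constant factor.
\end{proofidea}

Say that a procedure $\mathcal G$ \emph{dominates $\SI_\alpha$ above scale $m$} if, for every $\mathcal D\in\SI_\alpha$ and every $\be$,
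$$
R\in\mathcal D(\be)\ \text{ and }\ \min\{\alpha|R|,\Delta(\be)\}\ge m\quad\Longrightarrow\quad R\in\mathcal G(\be).
$$
On these sets, such a procedure matches a statistician who picks a member of $\SI_\alpha$ after seeing the data. The next theorem determines the FDR that this costs.

\begin{theorem}\label{thm:main}
There are absolute constants $C,c,m_1>0$ with the following properties.
\begin{enumerate}[(i)]
\item For all $K$ and $\alpha$, the procedure $\KP_{(1+C_0)\alpha,0}$ strongly dominates every member of $\SI_\alpha$, and it has level $C\alpha$.
\item For all $K$, $\alpha$ and $m\ge2$, the procedure $\KP_{\beta,m}$ with $\beta=(1+2C_0\rho(m))\alpha$ dominates $\SI_\alpha$ above scale $m$, and it has level $(1+C\rho(m))\alpha$.
\item Let $\alpha\le1/2$, $m\ge m_1$ and $K\ge4m/\alpha$. Every procedure that dominates $\SI_\alpha$ above scale $m$ has FDR at least $(1+c\rho(m))\alpha$ in some independent model.
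\end{enumerate}
\end{theorem}

\begin{proof}[Proof of parts (i) and (ii)]
The dominance in (i) follows from Proposition~\ref{prop:bound} and $\rho\le1$. In (ii), let $R\in\mathcal D(\be)$ with $\min\{\alpha|R|,\Delta\}\ge m$. Proposition~\ref{prop:bound} gives $J(\be,R)\le\beta|R|$. Also $m\le\beta|R|$ and $(1+\Delta)\vee m=1+\Delta$, so $R\in\KP_{\beta,m}(\be)$. Both levels follow from Theorem~\ref{thm:kp}.
\end{proof}

Part (iii) is proved in the appendix. It implies that $\SI_\alpha$ has no largest element for large $K$. By part (ii), however, all differences among its members above scale $m$ are absorbed by a relative change of order $\rho(m)$ in the level.

\begin{remark}
Neither restriction on $\SI_\alpha$ can be dropped from Proposition~\ref{prop:bound}. Without symmetry, one may reject the first hypothesis whenever $e_1\ge1/\alpha$, however large $\Delta$ is. Without monotonicity, let $K=2z$, reject the twos if $\be$ consists of $z$ zeros and $z$ twos, and reject nothing otherwise. Given the non-null e-values, a rejection requires the number of null twos to take one prescribed value $v$. This number is a sum of independent Bernoulli variables with parameters at most $1/2$, so it equals $v\ge1$ with probability $O(v^{-1/2})$. The FDR is therefore $O(z^{-1/2})$, although $J(\be,R)=|R|$.
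\end{remark}

\subsection{Point procedures}

A point procedure need not report $\pi(R)$ in the resampled model. It may report a larger set and so dilute its false discoveries. The next proof shows that it can do this only a logarithmic number of times.

\begin{proposition}\label{prop:point}
There is an absolute constant $C_1$ with the following property. Let $\alpha\in(0,1)$, $\epsilon\in(0,1]$ and $\mathfrak D\in\MR_\alpha$. If
$$
\min\{\alpha|\mathfrak D(\be)|,\Delta(\be)\}\ge C_1\epsilon^{-4}\log(2/\epsilon)(\log K)^2,
$$
then $J_r(\be)\le(1+\epsilon)\alpha r$ for some $r\ge|\mathfrak D(\be)|$.
\end{proposition}

\begin{proof}
Write $k(\cdot)=|\mathfrak D(\cdot)|$, $\beta=(1+\epsilon)\alpha$ and $\gamma=(1+\epsilon/2)\alpha$. Set
$$
\tau=\Big\lceil\frac{5\log K}{\epsilon}\Big\rceil,\qquad\eta=\frac{\epsilon}{64\tau},\qquad m=\frac6{\eta^2}\log\frac{120}\epsilon .
$$
For large $C_1$, the assumption gives $\alpha k(\be)\ge2m$ and $\Delta(\be)\ge2m$. Suppose, for contradiction, that $J_r(\be)>\beta r$ for all $r\ge k(\be)$. We construct inputs $\be^0=\be,\be^1,\dots,\be^\tau$ such that, with $r_l=k(\be^l)$,
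\begin{gather*}
r_l\ge(1+\epsilon/4)^lr_0,\qquad\Delta(\be^l)\ge(1-5\eta l)\Delta(\be),\\
J_r(\be^l)\ge(1-12\eta l)\beta r\quad\text{for all }r\ge r_l .
\end{gather*}
This is impossible, because $(1+\epsilon/4)^\tau>K$.

Let $\be^l$ be given with $l<\tau$, and put $j=\lfloor\gamma r_l\rfloor$. Then $\Delta(\be^l)\ge m$ and $j\ge(1-\eta)\gamma r_l\ge m$. Moreover,
$$
(1-4\eta)J_{r_l}(\be^l)\ge(1-16\eta\tau)\beta r_l=(1-\epsilon/4)\beta r_l\ge\gamma r_l\ge j .
$$
Apply Lemma~\ref{lem:resample} to $\be^l$ and $R=T_{r_l}(\be^l)$. Its conclusions hold on an event $G$ of probability at least $1-\epsilon/20$. On $G$, part (i) gives $k(\bE)\ge r_l$, and then part (ii) shows that $\mathfrak D(\bE)$ contains at least $(1-3\eta)\gamma r_l$ nulls. If $k(\bE)<(1+\epsilon/4)r_l$ held throughout $G$, the FDR would be at least
$$
\Big(1-\frac\epsilon{20}\Big)^2\,\frac{1+\epsilon/2}{1+\epsilon/4}\,\alpha\ge\Big(1-\frac\epsilon{10}\Big)\Big(1+\frac\epsilon5\Big)\alpha>\alpha .
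$$
Hence some value $\be^{l+1}$ taken by $\bE$ on $G$ has $k(\be^{l+1})\ge(1+\epsilon/4)r_l$. Its other two properties follow from part (iii), since $j\le\beta r$ for $r\ge r_l$.
\end{proof}

We attain this bound with a procedure that has no scale parameter and keeps every discovery of eBH. Let $\alpha\in(0,1/2]$, and put
$$
L=\log(10K^2/\alpha^2),\qquad\Lambda=\{2^{-l}:l=1,\dots,\lfloor\log_2(2K)\rfloor\}.
$$
Call $A\subseteq\cK$ \emph{plausible} if $\sum_{i\in A}\log(1-\lambda+\lambda e_i)\le L$ for all $\lambda\in\Lambda$, and let
$$
V_r(\be)=\max\{|A\cap T_r(\be)|:A\text{ is plausible}\}.
$$
This is a closed-testing bound on the number of false discoveries, of the kind studied by \citet{GS11} and, for independent e-values, by \citet{VW24}. It is a logarithmic version of the knapsack value $J_r$. An optimal $A$ consists of all coordinates that are at most one and the smallest remaining members of $T_r(\be)$, so $V_r$ is computable in polynomial time.

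\begin{definition}
The \emph{knapsack eBH procedure} $\keBH_\alpha$ rejects $T_k(\be)$, where $k=k^{\eBH}(\be)\vee k^\circ(\be)$ and
$$
k^\circ(\be)=\max\big\{r\in\cK:V_r(\be)\le\alpha r-3\sqrt{L\alpha r}\big\}.
$$
\end{definition}

The two components each use the full level $\alpha$, so validity does not follow from a union bound.

\begin{theorem}\label{thm:point}
Let $\alpha\in(0,1/2]$.
\begin{enumerate}[(i)]
\item $\keBH_\alpha$ belongs to $\MR_\alpha$ and dominates $\eBH_\alpha$.
\item There is an absolute constant $C_2$ such that, for every $\epsilon\in(0,1/2]$ and every $\mathfrak D\in\MR_{(1-\epsilon)\alpha}$, we have $|\mathfrak D(\be)|\le|\keBH_\alpha(\be)|$ whenever
$$
\min\{\alpha|\mathfrak D(\be)|,\Delta(\be)\}\ge C_2\epsilon^{-4}\log(2/\epsilon)(\log K)^2 .
$$
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Each $V_r$ is a decreasing function of the order statistics. Hence $k$ is symmetric and increasing, and the dominance is clear. It remains to bound the FDR in an independent model $(N,\bE)$. For $s\ge0$, with $1/0=\infty$, let
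$$
Y(s)=\sum_{i\in N}\Big(\frac{E_i}K\wedge\frac1s\Big),\qquad y(s)=\E[Y(s)]\le\frac{|N|}K .
$$
Let $G$ be the event that $N$ is plausible and $Y(s)\ge y(s)-\sqrt{2L/s}$ for all $s\in\{\alpha r:r\in\cK\}$. For $\lambda\in\Lambda$, the product $\prod_{i\in N}(1-\lambda+\lambda E_i)$ has mean at most one. The variable $sY(s)$ is a sum of independent $[0,1]$-valued terms with total mean at most $s$. Markov's inequality, the lower-tail Chernoff bound and $|\Lambda|\le K$ give
$$
\p(G^c)\le2K\exp(-L)=\frac{\alpha^2}{5K}.
$$
As in \citet{SG17}, we treat the global null separately and use the slack $\alpha/K$ that is available otherwise.

\textbf{Case 1}: $N\ne\cK$. Put $S=\alpha k(\bE)$. We have
$$
Y(S)-y(S)=\sum_{i\in N}\int_0^\infty\big(\id_{\{E_i>Kt\}}-\p(E_i>Kt)\big)\id_{\{tS<1\}}\,\mathrm dt .
$$
Given the other coordinates, the first factor of the integrand is increasing in $E_i$ with mean zero, and the second is decreasing in $E_i$. Hence $\E[Y(S)-y(S)]\le0$. Thus $M=1-1/K+Y(S)-y(S)$ satisfies $\E[M]\le1-1/K$ and $M\ge Y(S)\ge0$.

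If $k=k^{\eBH}$, each rejected null contributes $1/S$ to $Y(S)$, so the FDP is at most $\alpha M$. If $k>k^{\eBH}$ and $G$ occurs, the FDP is at most
$$
\frac{V_k}{k}\le\alpha\Big(1-3\sqrt{L/S}\Big)\le\alpha\Big(1-\frac1K-\sqrt{2L/S}\Big)\le\alpha M,
$$
where we used $\sqrt{L/S}\ge1/K$. The FDR is therefore at most $\alpha(1-1/K)+\p(G^c)\le\alpha$.

\textbf{Case 2}: $N=\cK$. On $G$ we have $V_r=r$ for all $r$, so $k^\circ=0$. A rejection by eBH requires $\alpha\sum_iE_i/K\ge1$. We use the two-variable case of the inequality in \citet{S66}: if $X_1,X_2\ge0$ are independent with means at most $\mu_1$ and $\mu_2$, where $\mu_1\le\mu_2$ and $\mu_1+\mu_2<1$, then
$$
\p(X_1+X_2\ge1)\le\max\Big\{\mu_1+\mu_2-\mu_1\mu_2,\ \frac{\mu_2}{1-\mu_1}\Big\}.
$$
Split the sum after $\lfloor K/2\rfloor$ terms. Then $\mu_1+\mu_2=\alpha$ and $\mu_1\in[\alpha/3,\alpha/2]$, and both entries of the maximum are at most $\alpha-2\alpha^2/9$. The FDR is at most $\alpha-2\alpha^2/9+\p(G^c)\le\alpha$.

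(ii) Take $C_2$ large, and apply Proposition~\ref{prop:point} at level $(1-\epsilon)\alpha$ with $\epsilon/2$ in place of $\epsilon$. We obtain $r\ge|\mathfrak D(\be)|$ such that, with $s=\alpha r$ and $\eta=\epsilon/16$,
$$
J_r(\be)\le(1-8\eta)s .
$$
Put $m=s\wedge\Delta$. Since $\alpha K\ge m\ge1$, we have $L\le8\log K$, and so $m\ge2L/\eta^2$. As $1/K\le\eta m/\Delta\le\eta$, some $\lambda\in\Lambda$ satisfies $\eta m/(2\Delta)<\lambda\le\eta m/\Delta$.

Let $A$ be plausible. The inequality $\log(1+t)\ge t/(1+t)$ gives
$$
\sum_{i\in A}\frac{x_i}{1+\lambda x_i}\le\frac{\Delta}{1-\lambda}+\frac L\lambda\le(1+3\eta)\Delta .
$$
Put $w_i=1/(1+\lambda x_i)$ for $i\in A\cap T_r(\be)$, so that $1=w_i+\lambda w_ix_i$. These weights are feasible for the budget $(1+3\eta)\Delta$. By \eqref{eq:scale},
$$
|A\cap T_r(\be)|\le(1+3\eta)\big(J_r(\be)+\lambda\Delta\big)\le(1+3\eta)(1-7\eta)s\le s-3\sqrt{Ls}.
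$$
Hence $k^\circ(\be)\ge r\ge|\mathfrak D(\be)|$.
\end{proof}

\section{The value of independence}\label{sec:value}

The knapsack condition can be translated back into the two closed-form procedures.

\begin{proposition}\label{prop:value}
Let $\beta\in(0,1/2)$ and $\beta'=\beta/(1-\beta)$, and suppose that $J(\be,R)\le\beta|R|$. Then $\deBH_{\beta'}$ rejects at least $(1-\beta)|R|$ hypotheses at $\be$. So does the eBH rule with parameter $\beta'K/(1+\Delta)$.
\end{proposition}

\begin{proof}
Assume $R\ne\varnothing$ and put $s=\beta|R|$. At most $s$ members of $R$ have $x_i<(1+\Delta)/s$, because otherwise equal weights on these members would give $J(\be,R)>s$. The other $k\ge(1-\beta)|R|$ members satisfy $e_i\ge1+(1+\Delta)/(\beta'k)$. Both claims follow.
\end{proof}

Propositions~\ref{prop:bound} and~\ref{prop:point} supply the hypothesis with $\beta=(1+o(1))\alpha$ for every competitor in $\SI_\alpha$ or $\MR_\alpha$, at the scales stated there. For $\alpha=0.05$, in the limit, deficit eBH at level $0.053$ makes at least $95\%$ as many discoveries as any of them.

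If almost all e-values are close to zero, then $\Delta$ is close to $K$, and the same conclusion holds for ordinary eBH. In that situation the low empirical FDR of eBH is not a cost of allowing arbitrary dependence, since symmetric monotone procedures that assume independence can do little better. When many e-values are inconclusive, the picture is different.

\begin{example}
Let $K=1000$ and $\alpha=0.05$. Suppose that $300$ e-values equal $10$ and $700$ equal $0.9$. Then $\Delta=70$ and $c_{300}=1+71/15<6$, so deficit eBH makes $300$ discoveries. By Theorem~5.1 of \citet{SW26}, every procedure with FDR at most $\alpha$ under arbitrary dependence is strongly dominated by a weighted-mean closed eBH procedure. Such a procedure can reject only if some weighted average of $1,e_1,\dots,e_K$ reaches $1/\alpha=20$. None of them makes a discovery here.
\end{example}

If $E_i$ is the likelihood ratio of a simple alternative to a simple null, its expected deficit under the null is the total variation distance between the two laws. When most hypotheses are null, $K/(1+\Delta)$ is therefore roughly the reciprocal of the average of these distances.

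\section{Conclusion}

For independent e-values, the inequality $J(\be,R)\le\alpha|R|$ describes to first order what symmetric monotone procedures can reject. It is attained by explicit simultaneous and point procedures with finite-sample FDR control. For applications, deficit eBH is the natural choice: it needs one sort and no tuning, it keeps every discovery of eBH, and it is close to the bound.

The optimality results are approximate. Theorem~\ref{thm:main}(iii) shows that this is unavoidable for simultaneous procedures. We do not claim that any of the procedures is exactly admissible, and the absolute constants in Section~\ref{sec:largest} are not optimized. It remains open whether the scale $(\log K)^2$ in Theorem~\ref{thm:point} is sharp, and what replaces the knapsack condition when side information breaks the symmetry.

\appendix
\section{Omitted proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:resample}]
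Here $x_i$ and $\Delta$ refer to $\be$. Let $B$ consist of $j$ members of $R$ with the smallest e-values. Multiplying optimal knapsack weights by $j/J(\be,R)$ gives weights of total $j$ and cost at most $(1-4\eta)(1+\Delta)$. The indicator of $B$ is the cheapest weight vector of total $j$. Since $\eta\Delta\ge1$,
\begin{equation}\label{eq:cost}
\sum_{i\in B}x_i\le(1-3\eta)\Delta .
\end{equation}
Let $Z=\{i:e_i\le1\}$ and $A=Z\cup B$, and put
$$
z=|Z|\ge m,\qquad q=|B\setminus Z|\le j,\qquad n=z+q\ge j,\qquad a=\lceil\eta j\rceil\le2\eta j .
$$
If $q\le a$, take $N=Z$ and the constant vector $\bE=\be$. Then $|R\cap Z|\ge j-a$, and (i)--(iii) hold surely. Assume from now on that $q>a$.

Step 1: We define the model. Let $y_1\le\dots\le y_n$ be the values $(e_i)_{i\in A}$ in increasing order. Put $y'_c=y_c$ for $c\le z$, and $y'_c=1+(1+\eta)(y_c-1)$ for $c>z$. For $c=0,\dots,z$, let $t_c=((1-\eta)c-\eta m)_+/n$. Define an increasing function on $(0,1)$ by
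$$
Q(u)=\begin{cases}
y'_c,&t_{c-1}<u\le t_c,\quad c\le z,\\
1,&t_z<u\le z/n,\\
y'_c,&(c-1)/n<u\le c/n,\quad c>z .
\end{cases}
$$
The numbers $n(t_c-t_{c-1})$ are at most $1-\eta$, and their total shortfall from $1-\eta$ is at most $\eta m$. Hence
\begin{equation}\label{eq:defQ}
n\int_0^1(1-Q(u))_+\,\mathrm du\ge(1-\eta)\Delta-\eta m\ge(1-2\eta)\Delta .
\end{equation}
By \eqref{eq:cost}, $n\int_0^1(Q(u)-1)_+\,\mathrm du\le(1+\eta)(1-3\eta)\Delta\le(1-2\eta)\Delta$. Thus $\int_0^1Q(u)\,\mathrm du\le1$.

Choose $I\subseteq B\setminus Z$ with $|I|=a$, and let $N=A\setminus I$. Set $E_i=\infty$ for $i\in I$, $E_i=e_i$ for $i\notin A$, and $E_i=Q(U_i)$ for $i\in N$, where the $U_i$ are independent and uniform on $(0,1)$. This is an independent model.

Step 2: We define the event. Let $F(t)$ and $H(t)$ count the $i\in N$ with $U_i\le t$ and with $U_i>1-t$, respectively. We require
\begin{align}
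F(t)\vee H(t)&\le(1+\eta)nt+\eta m&&\text{for all }t\in[0,1],\label{eq:G1}\\
F(t)&\le nt&&\text{for all }t\in[z/n,1],\label{eq:G2}\\
\Delta(\bE)&\ge(1-5\eta)\Delta .\label{eq:G3}
\end{align}

For \eqref{eq:G1}, let $\Pi$ be a Poisson process of rate $n$. The process $\exp\{\eta\Pi(t)-(\exp(\eta)-1)nt\}$ is a martingale, and $\exp(\eta)-1\le\eta(1+\eta)$. By the maximal inequality, $\Pi$ crosses the line in \eqref{eq:G1} with probability at most $\exp(-\eta^2m)$. Also $\p(\Pi(1)\ge n)\ge1/2$, because $n$ is a median of $\Pi(1)$. Given any value $\Pi(1)\ge n$, the points of $\Pi$ include $n-a$ independent uniform points. So each of $F$ and $H$ crosses the line with probability at most $2\exp(-\eta^2m)$.

For \eqref{eq:G2}, put $t_*=z/n\ge m/(m+j)\ge m/(2j)$. The process $F(t)/t$ is a reverse martingale. By Doob's inequality, \eqref{eq:G2} fails with probability at most $\inf_{\theta>0}\E[\exp\{\theta(F(t_*)-nt_*)\}]$. The binomial variable $F(t_*)$ has mean $nt_*-at_*$ and variance at most $qt_*$. Bernstein's bound on this infimum, together with $a<q\le j$, gives
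$$
\exp\Big(-\frac{a^2t_*}{2q+2a/3}\Big)\le\exp\Big(-\frac{\eta^2j\,t_*}{3}\Big)\le\exp(-\eta^2m/6).
$$

For \eqref{eq:G3}, note that $\Delta(\bE)$ is a sum of independent $[0,1]$-valued variables. By \eqref{eq:defQ} and $a/n\le2\eta$, its mean is at least $(1-4\eta)\Delta\ge m/2$. By the Chernoff bound, it falls below $1-\eta$ times its mean with probability at most $\exp(-\eta^2m/4)$.

The total failure probability is at most $6\exp(-\eta^2m/6)$. Assume \eqref{eq:G1}--\eqref{eq:G3} for the rest of the proof.

Step 3: We verify (i). We have $F(t_c)\le c$ for $c\le z$. This is trivial if $t_c=0$ and follows from \eqref{eq:G1} otherwise. The number of $i\in A$ with $E_i<y'_c$ is at most $F(t_{c-1})$ if $c\le z$, and at most $F((c-1)/n)$ if $c>z$. Using \eqref{eq:G2} in the second case, it is at most $c-1$. So the $c$th smallest of $(E_i)_{i\in A}$ is at least $y'_c$.

Let $\pi$ match $(e_i)_{i\in A}$ with $(E_i)_{i\in A}$ in increasing order and fix all other indices. Then $E_{\pi(i)}\ge e_i$ for all $i$, with strict inequality for $i\in B\setminus Z$. Since $\pi(B)\subseteq A=N\cup I$, we have $|N\cap\pi(B)|\ge j-a$. This proves (i).

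Step 4: We verify (ii). Let $T$ be a top set of $\bE$ with $|T|\ge|R|$. If $T\subseteq R\cup A$, then
$$
|N\cap T|\ge|T|-|R\setminus A|-a\ge|R\cap A|-a\ge j-a .
$$
Otherwise $T$ contains some $l\notin R\cup A$. Since $R$ is a top set of $\be$, we have $1<E_l=e_l\le e_i$ for every $i\in R$. Hence $B\cap Z=\varnothing$, and $E_{\pi(i)}>e_i\ge E_l$ for every $i\in B$. Thus $\pi(B)\subseteq T$, and again $|N\cap T|\ge j-a$.

Step 5: We verify (iii). Its first claim is \eqref{eq:G3}. For $y\ge0$, let $p\le q$ be the number of $i\in A$ with $x_i>y$. By \eqref{eq:G1}, the number of $i\in A$ with $E_i-1>(1+\eta)y$ is
$$
a+H(p/n)\le a+p+\eta q+\eta m\le p+3a .
$$
The coordinates outside $A$ are unchanged. It follows that
$$
(E_{(i+3a)}-1)_+\le(1+\eta)(e_{(i)}-1)_+\qquad\text{whenever }i+3a\le K .
$$
Let $w_1,\dots,w_r$ be optimal weights for $J_r(\be)$, indexed by rank, and let $\theta=(1-5\eta)/(1+\eta)\ge1-6\eta$. For $i\le r-3a$, give weight $\theta w_i$ to rank $i+3a$ of $\bE$. The cost is at most $(1-5\eta)(1+\Delta)\le1+\Delta(\bE)$. Therefore $J_r(\bE)\ge\theta J_r(\be)-3a$, which proves (iii).
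\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bound}]
Write $s=\alpha|R|$ and $J=J(\be,R)$. We may assume that $J>s>0$. We use the following observation three times. Suppose that in some independent model, with probability at least $p$, there is a permutation $\pi$ with $E_{\pi(i)}\ge e_i$ for all $i$ and $|N\cap\pi(R)|\ge v$. On this event, monotonicity and symmetry give $\pi(R)\in\mathcal D(\bE)$. Hence
\begin{equation}\label{eq:obs}
pv\le s .
\end{equation}
Let $\mu=(J\wedge\Delta)/2$, and let $m_0$ be a large absolute constant.

\textbf{Case 1}: $\mu\ge m_0$. Put $\eta=\sqrt3\,\rho(\mu)\le1/10$ and $j=\lfloor(1-4\eta)J\rfloor\ge(1-5\eta)J\ge\mu$. Lemma~\ref{lem:resample} with $m=\mu$ and \eqref{eq:obs} give
$$
(1-6/\sqrt\mu)(1-2\eta)(1-5\eta)J\le s .
$$
Thus $J\le(1+O(\rho(\mu)))s$. The claim follows, because $2+(s\wedge\Delta)\le3\mu$ and $\rho(\mu)\le\sqrt3\,\rho(3\mu)$.

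In the other two cases $s\wedge\Delta<2m_0$, so it suffices to bound $J/s$ by an absolute constant.

\textbf{Case 2}: $\Delta<2m_0$. By \eqref{eq:scale}, $J\le(1+2m_0)J'$, where $J'=J(\be,R;1)$. Let $N$ consist of the $1\vee\lfloor J'\rfloor$ members of $R$ with the smallest e-values. Independently for $i\in N$, let $E_i=1+x_i$ with probability $1/(1+x_i)$, and $E_i=0$ otherwise. Leave the other coordinates unchanged.

If $J'\ge1$, then $\sum_{i\in N}x_i\le1$. Hence $\p(\bE\ge\be)\ge\exp(-1)$ and $|N|\ge J'/2$. If $J'<1$, the only null has excess $1/J'$, so $\p(\bE\ge\be)\ge J'/2$. In both situations \eqref{eq:obs} gives $J'\le6s$.

\textbf{Case 3}: $\Delta\ge2m_0>J$. If $e_i\le1$ for some $i\in R$, the constant input $\be$ with $N=\{i\}$ gives $s\ge1$, which suffices. Otherwise let $i_0$ be a member of $R$ with the smallest e-value, and put $t=2\vee e_{i_0}$. This is finite because $J>0$. Let $N=\{i:e_i<1\}$. Independently for $i\in N$, let $E_i=t$ with probability $d_i/t$, and $E_i=e_i$ otherwise. Then $\E[E_i]\le e_i+d_i=1$. Leave the other coordinates unchanged.

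If some null equals $t$, let $\pi$ exchange it with $i_0$. By \eqref{eq:obs},
$$
s\ge1-\exp(-\Delta/t)\ge\tfrac12\min\{1,\Delta/t\}.
$$
If $t=2$, then $\Delta/t\ge1$. If $t>2$, then $J\le(1+\Delta)/(t-1)\le4\Delta/t$. Therefore $s\ge\frac12\min\{1,J/4\}\ge J/(4m_0)$.
\end{proof}

\begin{proof}[Proof of part (iii) of Theorem~\ref{thm:main}]
For a large integer $z$, put $g_z=\sqrt{z\log z}/3$ and $r_z=\lceil(z-g_z)/\alpha\rceil$. The procedure $\mathcal D_z$ always certifies $\varnothing$. If at most $z$ coordinates of $\be$ are less than $2$, it also certifies every $R$ with $|R|=r_z$ and $\min_{i\in R}e_i\ge2$. It is symmetric and increasing.

Step 1: We show that $\mathcal D_z\in\SI_\alpha$ once $z$ exceeds an absolute constant. In an independent model with $n\ge1$ nulls, let $Y$ be the number of null e-values that are at least $2$. The largest FDP is at most $Y\id_{\{n-Y\le z\}}/r_z$. This is increasing in $Y$, and $Y$ is stochastically dominated by $\Bin(n,1/2)$ by Markov's inequality. Hence the FDR is at most $f(n)/r_z$, where
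$$
f(n)=\frac n2\,\p\big(\Bin(n-1,1/2)\le z\big).
$$
We claim that $f(n)\le z-g_z$ for all $n$.
\begin{enumerate}[(a)]
\item If $n\le2(z-g_z)$, this is immediate.
\item Let $2(z-g_z)<n\le2z+z^{2/3}$. The de Moivre--Laplace theorem for moderate deviations gives
$$
\p\big(\Bin(n-1,1/2)>z\big)\ge\p\big(\Bin(\lfloor2(z-g_z)\rfloor,1/2)>z\big)=z^{-1/9+o(1)}.
$$
For large $z$, it follows that $f(n)\le(z+z^{2/3})(1-z^{-1/4})\le z-g_z$.
\item If $n>2z+z^{2/3}$, Hoeffding's inequality gives $f(n)\le n\exp\{-(n-1-2z)^2/(2n)\}$. This tends to zero as $z\to\infty$, uniformly in such $n$.
\end{enumerate}

Step 2: Let $\mathcal G$ dominate $\SI_\alpha$ above scale $m$. Take $n=\lceil4m\rceil$ independent nulls, each uniform on $\{0,2\}$, and set all other e-values to $2$. Let $Z$ be the number of zeros and $Y=n-Z$. On the event $G=\{|Z-n/2|\le n^{2/3}\}$ and for large $m$,
$$
\Delta(\bE)=Z\ge m,\qquad\alpha r_Z\ge m,\qquad Y\le r_Z\le K-Z,
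$$
where we used $\alpha\le1/2$ and $K\ge4m/\alpha$. So $\mathcal D_Z$, and hence $\mathcal G$, certifies a set of size $r_Z$ that contains all $Y$ null twos. Its FDP is
$$
\frac Y{r_Z}\ge\frac{\alpha Y}{Z-g_Z+1}\ge\alpha\big(1+2c\rho(m)\big)\frac YZ
$$
for an absolute constant $c>0$. Exchanging $Y$ and $Z$ preserves both their joint law and the event $G$. Therefore
$$
\E\Big[\frac YZ\id_G\Big]=\frac12\E\Big[\Big(\frac YZ+\frac ZY\Big)\id_G\Big]\ge\p(G)\ge1-2\exp(-2n^{1/3}).
$$
For large $m$, the FDR of $\mathcal G$ is at least $(1+c\rho(m))\alpha$.
\end{proof}

\end{document}
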